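# Characterization of Main-Effects Exponential Family Models That Escape the g-Null Paradox

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that regresses each variable of a longitudinal study on its past may be unable to represent the absence of a treatment effect. We ask which models escape this g-null paradox when the covariates follow natural exponential families with canonical links, the outcome has a regular monotone link, and all predictors contain main effects only. In a two-dose trial, a covariate that responds to a continuous dose and predicts the outcome must have Gaussian tails. It must be exactly normal if the outcome model is normal, probit or Poisson. For binary outcomes we give a necessary and sufficient condition and show that the logistic link admits non-normal exceptions. We then allow many occasions, many covariates and binary treatments. Under conditions on the feedback, the covariate families and the variation in subjects' histories, the null holds exactly when the outcome predictor is a baseline term plus a linear combination of residuals of normal covariates.

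## 1 INTRODUCTION

Suppose a study records baseline data $L_0$, treatments $A_k$ and covariates $L_k$ in the order $L_0,A_0,L_1,A_1,\ldots,L_K,A_K$, followed by an outcome $Y$. Write $\mathcal H_k$ for everything recorded before $A_k$. The "g"-null hypothesis says that all treatment regimes give $Y$ the same distribution. The G-null theorem of Robins (1986) expresses it as

$$Y\coprod A_k\mid \mathcal H_k,\qquad k=0,\ldots,K, \tag{1}$$

and we take (1) as its definition.

A standard parameterization supplies a separate regression for each covariate and for the outcome. Robins and Wasserman (1997) showed that a logistic model for a covariate and a normal linear model for the outcome cannot satisfy (1) once a continuous dose affects the covariate and the covariate predicts the outcome. This is the g-null paradox. McGrath, Young and Hernán (2022) give further examples and simulations, and Evans and Didelez (2024) avoid the paradox by another parameterization. Bong, Ventura and Wasserman (2024) state informally that fully linear systems are the one exception. We know of no theorem that identifies the exceptions within a general class of regression models.

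We give such theorems for main-effects models with exponential family covariates. A nonlinear outcome link turns out to be harmless, while the distribution of the covariates is decisive. Section 2 treats one covariate and a continuous dose, and shows that only normal covariates and certain modulations of them can escape. Section 3 shows that modulated covariates really do escape under the logistic link, although they never do under the probit link. Section 4 determines the null set of a general longitudinal model under the conditions stated there.

The closest mathematical work concerns characterizations of the normal law. Letac, Mattner and Piccioni (2018) and Piccioni, Kołodziejek and Letac (2018) showed that a natural exponential family indexed by the whole line is normal if one of its quantiles equals the natural parameter plus a constant. This is our equation (7) with a step function as the link. Barnes, Dytso, Liu and Poor (2023) studied the same equation for signed powers, in connection with linear Bayes estimators, and found cosine-modulated normal solutions for $L^p$ loss with $p>2$. The reduction to a convolution equation and its Fourier analysis in Section 2 follow their method. The new ingredients are the passage from an interval of doses to the whole line (Lemma 1), the analysis of the logistic link (Theorem 3), and the propagation of periods through a network of covariates (Lemma 2).

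### 1.1 An Example

Take the trial of Robins and Wasserman, with data $(A_0,L,A_1,Y)$, but replace the anemia indicator $L$ by a hemoglobin level with $L\mid A_0\sim N(\gamma A_0,\sigma^2)$. Let $Y$ follow any regression model whose linear predictor is $\theta_0+\theta_2(L-\gamma A_0)$. The residual $L-\gamma A_0$ is independent of $A_0$, so (1) holds, even though $A_0$ affects $L$ and $L$ predicts $Y$. This is the principle of regression with residuals (Almirall, Ten Have and Murphy, 2010; Bates et al., 2022).

Our question is whether anything else works. It is most delicate for binary $Y$, since the null then requires only that one expectation be constant in the dose.

### 1.2 The Models

Let $\mu$ be a measure on $\mathbb R$ that is not concentrated at a point. Put $M(\eta)=\int e^{\eta\ell}\mu(d\ell)$ and $\kappa=\log M$, and let $J$, assumed nonempty, be the interior of $\{M<\infty\}$. A covariate follows the natural exponential family

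$$P_\eta(d\ell)=e^{\eta\ell}\mu(d\ell)/M(\eta),\qquad \eta\in J, \tag{2}$$

with $\eta$ a linear predictor. We call the covariate *normal* if the $P_\eta$ are normal distributions.

The outcome has distribution $Q_x$ when its linear predictor equals $x$. Throughout we assume that $Q$ is *regular*: for some bounded function $t$,

$$h(x)=\int t(y)\,Q_x(dy) \tag{3}$$

is strictly increasing and extends to a bounded analytic function on a strip $|\mathrm{Im}\,x|<r_0$. For binary $Y$ we take $h$ to be the inverse link. The logistic, probit and complementary log-log models are regular. So are normal linear regression and Poisson regression, where $t(y)=1\{y>0\}$ gives $h(x)=\Phi(x/\sigma)$ and $h(x)=1-\exp(-e^x)$ respectively.

We call $Q$ *determining* if the mixture $\int Q_x\,\pi(dx)$ determines the distribution $\pi$. The normal and Poisson models are determining, by uniqueness of characteristic functions and of Laplace transforms. A binary model never is.

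Our results hold for each fixed $\mu$ and $Q$, so they also apply when dispersion parameters, base measures or links are unknown.

## 2 THE TWO-DOSE TRIAL

### 2.1 A Characterization of the Null Hypothesis

Suppose the law of $A_0$ is equivalent to Lebesgue measure on an open interval, however short, and $A_1$ is nondegenerate given $(A_0,L)$. The model is

$$L\mid a_0\sim P_{\gamma_0+\gamma_1a_0},\qquad Y\mid a_0,\ell,a_1\sim Q_{\theta_0+\theta_1a_0+\theta_2\ell+\theta_3a_1}. \tag{4}$$

The case of interest is $\gamma_1\theta_2\ne0$. A nonzero multiple of $L$ again follows a natural exponential family, so we rescale $L$ to make $\theta_2=1$. Put

$$\eta=\gamma_0+\gamma_1a_0,\qquad v=-\theta_1/\gamma_1,\qquad x_0=\theta_0+v\gamma_0 .$$

The outcome predictor is then $x_0+\ell-v\eta+\theta_3a_1$.

For $v>0$ let $\varphi_v$ be the $N(0,v)$ density, and define

$$h_v(w)=\int h(x)\varphi_v(x-w)\,dx,\qquad T_m(z)=\int_z^\infty\{h(m+x)-h_v(m)\}\varphi_v(x)\,dx. \tag{5}$$

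The function $h_v$ is entire, with $|h_v(x+iy)|\le e^{y^2/2v}\sup|h|$. On the real line it is strictly increasing and has the same range as $h$.

The integrand defining $T_m$ has total integral zero and changes sign once, from negative to positive. Hence $T_m>0$ everywhere, and both $T_m$ and $|T_m'|$ are bounded by a multiple of $\varphi_v$. All derivatives of $h$ are bounded, by Cauchy's inequalities, so $T_m$ is a Schwartz function.

**Theorem 1** *Suppose (4) holds with $\gamma_1\neq0$ and $\theta_2=1$. If the "g"-null hypothesis is true, then $\theta_3=0$, $v>0$, and there is a real $\delta$ such that, with $m=x_0+\delta$ and $\nu(d\ell)=\mu(d\ell)/\varphi_v(\ell-\delta)$,*

$$\int T_m(\ell-y)\,\nu(d\ell)\ \text{ is finite and does not depend on } y\in\mathbb R. \tag{6}$$

*In that case $E\,t(Y)=h_v(m)$. When $Y$ is binary, these conditions are also sufficient for the "g"-null hypothesis.*

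Condition (6) says that translates of $T_m$, weighted by $\nu$, cover the line evenly. Lebesgue measure always has this property, and it gives the normal covariate of Sec. 1.1.

The null hypothesis concerns only the doses in use, and $M$ might be infinite elsewhere. The following lemma, proved in Appendix 1, removes both obstacles.

**Lemma 1:** Let $v>0$. Let $g$ be increasing on $\mathbb R$, take both signs, and extend to a bounded analytic function on a strip about $\mathbb R$. If $\int g(\ell-v\eta)e^{\eta\ell}\mu(d\ell)=0$ for all $\eta$ in some open subinterval of $J$, then $J=\mathbb R$ and the integral vanishes for every real $\eta$.

**Proof of Theorem 1:** Since $h$ is strictly increasing, $Y\coprod A_1\mid A_0,L$ holds if and only if $\theta_3=0$. Given this, $Y\coprod A_0$ implies that, with $c=E\,t(Y)$,

$$I(\eta)\equiv\int\{h(x_0+\ell-v\eta)-c\}e^{\eta\ell}\mu(d\ell)=0 \tag{7}$$

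on an open interval. The derivative of $E_\eta h(x_0+L-v\eta)$ is

$$\mathrm{cov}_\eta\{L,h(x_0+L-v\eta)\}-vE_\eta h'(x_0+L-v\eta).$$

The covariance is positive, so $v>0$. By Lemma 1, $J=\mathbb R$ and (7) holds for all $\eta$.

Let $m$ solve $h_v(m)=c$, and put $\delta=m-x_0$ and $y=\delta+v\eta$. Then $x_0+\ell-v\eta=m+\ell-y$. Also $e^{\eta\ell}\varphi_v(\ell-\delta)=C(\eta)\varphi_v(\ell-y)$ with $C(\eta)>0$. Therefore

$$I(\eta)=-C(\eta)\int T_m'(\ell-y)\,\nu(d\ell)=C(\eta)\frac{d}{dy}\int T_m(\ell-y)\,\nu(d\ell). \tag{8}$$

The bounds on $T_m$ and $T_m'$, together with $J=\mathbb R$, make the integrals finite and justify the differentiation. This proves (6).

Conversely, assume the stated conditions. Because $T_m$ is positive and continuous, (6) implies

$$\sup_y\nu([y,y+1])<\infty. \tag{9}$$

Hence $J=\mathbb R$, and (8) gives (7) with $c=h_v(m)$. For binary $Y$ this says that $Y\coprod A_0$. ∎

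### 2.2 The Covariates That Escape

Define

$$Z_m=\{\omega\in\mathbb R\setminus\{0\}: h_v(m+iv\omega)=h_v(m)\}.$$

**Theorem 2** *Suppose (4) holds with $\gamma_1\ne0$ and $\theta_2=1$, and the "g"-null hypothesis is true. Let $m$ and $\delta$ be as in Theorem 1.*

*(a) Both $\log P_\eta(L>x)$ and $\log P_\eta(L<-x)$ are asymptotic to $-x^2/2v$ as $x\to\infty$.*

*(b) $L$ is normal with variance $v$ if $Z_m$ is empty, if $h$ is a normal distribution function, or if $Q$ is determining.*

*(c) If $h=\mathrm{expit}$, then $\mu$ has a density equal to $\varphi_v(\ell-\delta)$ times a finite trigonometric sum.*

*(d) If $L$ is not normal, then $E\,t(Y)$ belongs to a countable set that depends only on $\mu$ and $h$.*

Part (a) excludes every family whose support is bounded on one side. These include the Bernoulli, binomial, Poisson, negative binomial, gamma, inverse Gaussian and truncated normal families. Part (c) shows that no discrete covariate escapes when the outcome is logistic.

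The *spectrum* of a function or measure $f$ is the support of its distributional Fourier transform. We use two standard facts.

**(F1)** Let $f$ be bounded and continuous on $\mathbb R^n$, and let $\pi$ be a finite signed measure with finite absolute moments of all orders. If $\int f(z+x)\pi(dx)=0$ for all $z$, then $\int e^{i\omega\cdot x}\pi(dx)=0$ on the spectrum of $f$. The same holds if $f$ is a signed measure on $\mathbb R$ whose variation satisfies (9) and $\pi$ has a Schwartz density.

**(F2)** If $f$ is bounded and continuous and $\omega\cdot p\in2\pi\mathbb Z$ on its spectrum, then $f(z+p)=f(z)$ for all $z$.

Fact (F1) holds because the Fourier transform turns the convolution into multiplication by a smooth function. Appendix 2 proves (F2).

**Proof of Theorem 2:** (a) The constant in (6) is positive. By (9) and the decay of $T_m$, there is a $b$ such that, for every $y$, the region $|\ell-y|>b$ contributes at most half of it. Thus

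$$\inf_y\nu([y-b,y+b])>0. \tag{10}$$

Since $P_\eta(d\ell)$ is proportional to $\varphi_v(\ell-\delta-v\eta)\nu(d\ell)$, the bounds (9) and (10) give (a).

(b) For $\omega\neq0$, integration by parts gives

$$i\omega\int T_m(z)e^{i\omega z}dz=\int\{h(m+z)-h_v(m)\}\varphi_v(z)e^{i\omega z}dz=e^{-v\omega^2/2}\{h_v(m+iv\omega)-h_v(m)\}. \tag{11}$$

As $\int T_m>0$, the real zeros of $\int T_m(z)e^{i\omega z}dz$ are exactly the points of $Z_m$. Subtract from $\nu$ the multiple of Lebesgue measure that gives the same constant in (6), and call the difference $\nu_0$. By (F1), the spectrum of $\nu_0$ lies in $Z_m$. If $Z_m$ is empty, then $\nu_0=0$ and $L$ is normal with variance $v$.

If $h$ is a normal distribution function, so is $h_v$. To see that $Z_m$ is empty, it suffices to show $\Phi(x+iy)\neq\Phi(x)$ for real $x$ and $y>0$. We have

$$\Phi(x+iy)-\Phi(x)=i\varphi_1(x)e^{-ixy}\int_0^y e^{(y-u)^2/2}e^{ixu}\,du .$$

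For $x=0$ the integral is positive. For $x\ne0$ its imaginary part integrates $\sin(xu)$ against a positive, strictly decreasing function. Successive half-periods contribute terms of alternating sign and strictly decreasing size, so the imaginary part is nonzero.

If $Q$ is determining, the law of $L-v\eta$ under $P_\eta$ is the same for almost all $\eta$ in an interval. Hence $\kappa'(\eta)-v\eta$ is constant there, and $L$ is normal with variance $v$.

(c) In the middle integral of (11), move the contour to $\mathrm{Im}\,z=2\pi$. The only pole crossed is $z=-m+i\pi$, so as $\omega\to\infty$ the integral equals

$$2\pi i\,\varphi_v(-m+i\pi)e^{-i\omega m-\pi\omega}+O(e^{-2\pi\omega}).$$

This is nonzero for large $\omega$. The set $Z_m$ is symmetric and consists of zeros of a nonconstant entire function, so it is finite. Thus $\nu_0$ has a density $\sum_jp_j(\ell)e^{i\omega_j\ell}$ with polynomials $p_j$. Each term can be isolated by convolving $\nu_0$ with a Schwartz function, so it is bounded by (9). The $p_j$ are therefore constants.

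(d) By (a), $\mu$ determines $v$. It also determines $\delta$, since a change in $\delta$ multiplies $\nu$ by a nonconstant exponential, which is incompatible with (9) and (10). So $\nu$ and $h_v$ depend only on $\mu$ and $h$.

As $\nu_0\ne0$, the spectrum of $\nu$ contains some $\omega\ne0$, which we fix. Every $m$ that can occur is a zero of the entire function $h_v(\cdot+iv\omega)-h_v(\cdot)$. If this function vanished identically, $h_v$ would have an imaginary period. Being bounded on horizontal strips, it would then be constant by Liouville's theorem, which is false. Hence there are only countably many possible values of $m$, and so of $h_v(m)$. ∎

**Corollary:** Suppose the data are generated by the null DAG 1b of Robins and Wasserman (1997), in which $A_0$ affects $L$ and a hidden variable affects $L$ and $Y$. Suppose the distribution is faithful to that graph. If the support of $\mu$ is bounded on one side, then (4) is misspecified for every regular outcome model.

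**Proof:** The graph implies (1). Suppose (4) holds. If $\gamma_1=0$, then $L\coprod A_0$. If $\theta_2=0$, then (1) forces $\theta_1=\theta_3=0$, so $Y\coprod L$. Both contradict faithfulness, and the remaining case contradicts Theorem 2(a). ∎

**Remark:** The proof of Theorem 2(a) used only conditional means of $t(Y)$. Suppose the model of the Corollary is fitted and the estimates converge to a parameter value of (4) with $\gamma_1\theta_2\neq0$. Then the fitted G-computation formula for the mean of $t(Y)$ converges to a nonconstant function of $(a_0,a_1)$, so the spurious effect persists in large samples.

## 3 The Logistic Link

The logistic and probit links are often treated as interchangeable. One might therefore expect the trigonometric sum in Theorem 2(c) to be constant. It need not be.

**Theorem 3** *Fix $v>0$. For every sufficiently large integer $n$ there are $m$ with $|m+nv|<v/2$ and $\omega\neq0$ such that, for all $0<\epsilon\le1$, the model*

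$$f(\ell\mid a_0)\propto e^{a_0\ell}\varphi_v(\ell)(1+\epsilon\cos\omega\ell),\qquad pr(Y=1\mid a_0,\ell,a_1)=\mathrm{expit}(m+\ell-va_0)$$

*satisfies the "g"-null hypothesis.*

**Proof of Theorem 3:** Apply Theorem 1 with $\delta=0$ and $\nu(d\ell)=(1+\epsilon\cos\omega\ell)d\ell$. By (11), it suffices to find $m$ in the stated range with $Z_m$ nonempty.

We use two identities for the logistic-normal integral:

$$h_v(w)=e^{w+v/2}\{1-h_v(w+v)\},\qquad h_v(w+2\pi i)=h_v(w)+2\pi i\,\varphi_v(w+i\pi). \tag{12}$$

The first follows from $\mathrm{expit}(x)=e^x\{1-\mathrm{expit}(x)\}$. For the second, integrate $\mathrm{expit}(x)\varphi_v(x-w-2\pi i)$ around the strip $0\le\mathrm{Im}\,x\le2\pi$. In that strip expit has a single pole, at $i\pi$, with residue 1.

All limits below are as $m\to-\infty$. Since $|h_v(x+iy)|\le e^{y^2/2v}h_v(x)$, the first identity shows that

$$e^{-m-v/2}h_v(m+\zeta)\to e^\zeta \tag{13}$$

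locally uniformly in $\zeta\in\mathbb C$. By Rouché's theorem, for all sufficiently negative $m$ the equation

$$h_v(m+2\pi i+\zeta)=h_v(m)$$

has exactly one root $\zeta=\zeta(m)$ in the unit disc. This root is simple, depends continuously on $m$, and tends to zero. We show that it is sometimes purely imaginary.

By the second identity in (12), the root satisfies

$$h_v(m+\zeta)-h_v(m)=-2\pi i\,\varphi_v(m+i\pi+\zeta).$$

The derivatives in (13) also converge, so the left side is $e^{m+v/2}\zeta\{1+o(1)\}$. The right side is $O(e^{-(|m|-1)^2/2v})$. Hence $m\zeta\to0$, and so

$$\varphi_v(m+i\pi+\zeta)=\varphi_v(m)e^{\pi^2/2v}e^{-i\pi m/v}\{1+o(1)\}.$$

It follows that $\zeta(m)=-i\rho(m)e^{-i\pi m/v}\{1+o(1)\}$ for a positive function $\rho$. In particular,

$$\mathrm{Re}\,\zeta(m)=-\rho(m)\{\sin(\pi m/v)+o(1)\}.$$

For large $n$ this has opposite signs at $m=-(n+\frac12)v$ and $m=-(n-\frac12)v$, so it vanishes at some $m$ between them. At that $m$, the nonzero number $\omega=\{2\pi+\mathrm{Im}\,\zeta(m)\}/v$ belongs to $Z_m$. ∎

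By Theorem 2(d), a given modulated covariate escapes at only countably many levels of risk. The exceptions therefore disappear when risk varies continuously between subjects, a fact we use in the next section.

## 4 Many Occasions and Many Covariates

### 4.1 The Reduced Form

Now let $L_0$ be arbitrary, and let each $L_k$, $k\ge1$, be a finite ordered list of real covariates. Given everything before it, a covariate $X$ follows its own family (2) with predictor $\eta_X$. The outcome follows $Q_\xi$. Each predictor, including $\xi$, is an arbitrary function of $L_0$ plus a linear combination of the earlier treatments and covariates.

We assume that the law of $A_k$ given $\mathcal H_k$ is equivalent to a fixed measure $\lambda_k$ that is not concentrated at a point. Thus treatments may be binary or continuous.

A normal covariate can be written as $X=\text{constant}+\sigma_X^2\eta_X+\varepsilon_X$, where the residual $\varepsilon_X\sim N(0,\sigma_X^2)$ is independent of everything before $X$. Substitute this expression for each normal covariate, starting with the latest. Every predictor becomes a function of $L_0$ plus a linear combination of treatments, non-normal covariates and residuals. We call this its *reduced form*.

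The *offset* of a predictor at occasion $k$ is the sum of the terms of its reduced form that precede $A_{k-1}$. Let $z_k$ list the offsets of the non-normal covariates in $L_k$, followed by the offset of $\xi$.

### 4.2 The Null Set

We say that there is *feedback* if, for every $k$ and every non-normal $X$ in $L_k$, the coefficient of $A_{k-1}$ in the reduced form of $\eta_X$ is nonzero.

We call a family *shift-free* if no two distinct members are translates of each other. Members of a family share their support, so any family with support bounded on one side is shift-free.

At an occasion $k$ that contains a non-normal covariate, we consider two alternative conditions.

**Condition A:** The measure $\lambda_{k-1}$ is Lebesgue measure on an open interval, and only the first covariate in $L_k$ is non-normal. In addition, $Q$ is determining, or $h$ is a normal distribution function, or $E\{t(Y)\mid\mathcal H_{k-1}\}$ is not a discrete random variable.

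**Condition B:** Every non-normal covariate in $L_k$ has a shift-free family with $J=\mathbb R$. In addition, either (i) the support of $z_k$ is the whole Euclidean space, or (ii) that support has nonempty interior and each of these families has bounded variance $\kappa''$. If $Q$ is determining, the last coordinate of $z_k$ may be omitted.

For example, suppose the non-normal covariates at an occasion are $r$ binary variables. Then Condition B holds if $L_0$ has a density that is positive on an open set and enters the $r+1$ reduced predictors linearly, with linearly independent coefficient vectors. The treatment may be binary and the outcome logistic.

**Theorem 4** *Suppose there is feedback, and Condition A or Condition B holds at each occasion that contains a non-normal covariate. Then the "g"-null hypothesis is true if and only if the reduced form of the outcome predictor is*

$$\xi=b(L_0)+\sum_{X\ \mathrm{normal}}c_X\,\varepsilon_X . \tag{14}$$

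Under these conditions, regression with residuals is the only way for the model to represent the null. In particular, if no covariate is normal, the null forces $Y$ to be independent of all treatments and covariates given $L_0$.

### 4.3 Propagation of Periods

We say that $f$ has period $p$ if $f(z+p)=f(z)$ for all $z$. Under Condition B, the null makes a certain regression function periodic in the offsets. The next lemma carries a period forward past one covariate.

**Lemma 2:** Let $P$ be a shift-free family with $J=\mathbb R$, let $f$ be bounded and continuous on $\mathbb R^n$, and let $\beta\in\mathbb R^n$. Suppose that

$$(u,z)\mapsto\int f(z+x\beta)\,P_u(dx)$$

has period $(\gamma,w)$. If $\gamma=0$, then $f$ has period $w$. If $\gamma\ne0$, then $f$ has periods $\rho\beta$ and $w+c\beta$ for some $\rho>0$ and some real $c$.

**Proof of Lemma 2:** For each $u$, apply (F1) to the difference between the law of $w+X\beta$ under $P_{u+\gamma}$ and the law of $X\beta$ under $P_u$. For $\omega$ in the spectrum of $f$ and $\tau=\omega\cdot\beta$, we obtain

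$$e^{i\omega\cdot w}\,\frac{M(u+\gamma+i\tau)}{M(u+\gamma)}=\frac{M(u+i\tau)}{M(u)}\qquad\text{for all real }u. \tag{15}$$

The function $M$ is entire, so $M(u+i\tau)\neq0$ for some real $u$. If $\gamma=0$, it follows that $e^{i\omega\cdot w}=1$, and (F2) gives the result.

Now let $\gamma\ne0$ and put $R(u)=M(u+\gamma)/M(u)$. By (15),

$$R(u+i\tau)=e^{-i\omega\cdot w}R(u) \tag{16}$$

as an identity of meromorphic functions. Let $\Gamma$ be the set of real $\tau$ for which $R(\cdot+i\tau)=\chi(\tau)R(\cdot)$ with a constant $\chi(\tau)$ of modulus one. Then $\Gamma$ is a group, $\chi$ is a character of it, and $i\tau$ is a period of $R'/R$ for each $\tau\in\Gamma$.

The function $R'/R$ is not constant. Otherwise $M(u+\gamma)/M(\gamma)=e^{du}M(u)/M(0)$ for some real $d$, and $P_\gamma$ would be a translate of $P_0$. A nonconstant meromorphic function has a discrete group of periods, so $\Gamma=\tau_0\mathbb Z$ for some $\tau_0\ge0$.

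Choose a real $c$ with $\chi(\tau)=e^{ic\tau}$ on $\Gamma$. Put $\rho=2\pi/\tau_0$, or $\rho=1$ if $\tau_0=0$. By (16), both $\omega\cdot\rho\beta$ and $\omega\cdot(w+c\beta)$ lie in $2\pi\mathbb Z$ on the spectrum of $f$. Now apply (F2). ∎

**Proof of Theorem 4:** Suppose (14) holds. The residuals that precede $A_k$ are functions of $\mathcal H_k$, and the later ones are jointly independent of $(\mathcal H_k,A_k)$. Hence (1) holds.

Conversely, suppose (1) holds and (14) fails. Among the treatments and non-normal covariates with a nonzero coefficient in the reduced form of $\xi$, consider the last one.

Suppose first that it is a treatment $A_k$. Then $\xi=s+\psi A_k+N$, where $\psi\ne0$, $s$ is a function of $\mathcal H_k$, and $N$ is a combination of later residuals. Thus $E\{t(Y)\mid\mathcal H_k,A_k\}$ is strictly monotone in $A_k$, contrary to (1).

So the last variable is a non-normal covariate $X$ in some $L_k$, with coefficient $\theta\ne0$.

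**Case 1: Condition A holds at $k$.** Here

$$\eta_X=u+\gamma A_{k-1},\qquad \xi=s+\psi A_{k-1}+\theta X+N,$$

where $\gamma\ne0$ and $(u,s)$ are the offsets. The variable $N$ is centered normal, possibly degenerate, and independent of $(\mathcal H_{k-1},A_{k-1},X)$.

Replace $Q_x$ by $E\,Q_{x+N}$, and hence $h(x)$ by $E\,h(x+N)$. This preserves regularity, the determining property, and the property that $h$ is a normal distribution function. For almost every history we now have model (4) under the null. The rescaled covariate $\theta X$ has the same base measure for all histories.

Since $X$ is not normal, Theorem 2(b) rules out the first two alternatives of Condition A. Theorem 2(d) confines $E\{t(Y)\mid\mathcal H_{k-1}\}$ to a fixed countable set, which rules out the third.

**Case 2: Condition B holds at $k$.** Let $X_1,\ldots,X_r=X$ be the non-normal covariates of $L_k$ up to $X$, with families $P^{(j)}$ and predictors $\eta_j$. Let $z=(u_1,\ldots,u_r,s)$ be the offsets of $(\eta_1,\ldots,\eta_r,\xi)$, and let $w$ list the reduced coefficients of $A_{k-1}$ in these predictors. Let $\beta_j$ list the reduced coefficients of $X_j$ in $(\eta_{j+1},\ldots,\eta_r,\xi)$, so that $\beta_r=\theta$. Define bounded continuous functions by $F_r=h$ and

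$$F_{j-1}(u_j,\ldots,u_r,s)=\int F_j\{(u_{j+1},\ldots,u_r,s)+x\beta_j\}\,P^{(j)}_{u_j}(dx).$$

Each residual is independent of everything before it, so all residuals after $A_{k-1}$ may be drawn before $X_1,\ldots,X_r$. Treatments and non-normal covariates after $X_r$ do not occur in $\xi$. Consequently

$$E\{t(Y)\mid\mathcal H_{k-1},A_{k-1}=a\}=E\,F_0(z+aw+N), \tag{17}$$

where $N$ is a centered normal vector with a fixed, possibly singular, covariance matrix.

By (1) and Fubini's theorem, there are two values $a\neq a'$ that give the same conditional law of $Y$ for almost every history. The continuous function

$$\Psi(z)=E\,F_0(z+aw+N)-E\,F_0(z+a'w+N)$$

therefore vanishes on the support of $z$. If $Q$ is determining, the two conditional laws of $\xi$ agree, and so do the means of $h(\xi+x)$ for every $x$. In that case $\Psi$ vanishes for all $s$ whenever $(u_1,\ldots,u_r)$ is in its support.

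Under B(i) we conclude that $\Psi\equiv0$. Under B(ii), $\Psi$ vanishes on an open set, and we show that it is analytic. For each family,

$$|M(u+iy)|/M(u)\ge1-y^2\kappa''(u)/2\ge1/2$$

when $|y|$ is small, uniformly in real $u$. The complex measures $P_{u+iy}$ then have total variation at most 2. By backward induction, each $F_j$ extends to a bounded analytic function on a complex tube about the real space. Hence $\Psi$ is real-analytic, and again $\Psi\equiv0$.

The characteristic function of $N$ has no zeros, so (F1) shows that $F_0$ has period $(a'-a)w$. By feedback, the $u_r$-coordinate of this period is nonzero.

Suppose that $j<r$ and that $F_{j-1}$ has a period $(\gamma,w')$ with nonzero $u_r$-coordinate. We claim that $F_j$ has such a period too. If $\gamma=0$, Lemma 2 gives the period $w'$. If $\gamma\ne0$, it gives the periods $\rho\beta_j$ and $w'+c\beta_j$. Take the first if the $u_r$-coordinate of $\beta_j$ is nonzero, and the second otherwise.

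By induction, $F_{r-1}(u_r,s)$ has a period with nonzero first coordinate. One more application of Lemma 2 shows that $h$ has the period $\rho\theta\neq0$. This is impossible, since $h$ is strictly increasing. ∎

### 4.4 The Need for the Restrictions

Theorem 3 shows that the last sentence of Condition A cannot be dropped. The following examples address the other restrictions.

**Remark 1:** Condition B needs some variation in the offsets. With binary $A_0$, binary $Y$ and no baseline data, the null in (4) reduces to $\theta_3=0$ and one equation, which can always be solved for $\theta_1$. McGrath et al. (2022, Appendix A) note the corresponding cancellation for means. A continuous dose alone is not enough when there are several covariates. If $X_1$ and $X_2$ are binary, independent and identically distributed given the dose, a logistic outcome with $\xi=X_1-X_2$ has risk $1/2$ at every dose.

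**Remark 2:** Shift-freeness cannot be dropped from Condition B. Let $\mu$ put mass $e^{-j^2/2}$ on each integer $j$, so that $P_{u+1}$ is $P_u$ shifted by one. For binary $A_0$, the predictors $\eta_X=u(L_0)+A_0$ and $\xi=s(L_0)+X-A_0$ satisfy the null for any offsets.

**Remark 3:** Product terms create other exceptions. For a gamma covariate, the law of $\eta L$ does not depend on $\eta$, so the outcome predictor $(\gamma_0+\gamma_1A_0)L$ satisfies the null. We have not classified models with product terms or with non-canonical covariate links.

## Appendix 1: Proof of Lemma 1

The argument adapts Landau's proof that the Laplace transform of a positive measure is singular at a finite end of its interval of convergence.

Let $|g|\le B$ on the strip $|\mathrm{Im}\,x|<r_0$. The integral in the lemma is analytic for $\mathrm{Re}\,\eta\in J$ and $|\mathrm{Im}\,\eta|<r_0/v$, so it vanishes on all of $J$.

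Suppose $b=\sup J<\infty$, and fix $\eta_1\in J$. Below, $\eta\in[\eta_1,b)$ and $n\ge1$, and all constants are independent of $\eta$ and $n$. Differentiating $n$ times gives

$$\int S_n(\ell)e^{\eta\ell}\mu(d\ell)=0,\qquad S_n(\ell)=\sum_{j=0}^n\binom nj\ell^{n-j}(-v)^jg^{(j)}(\ell-v\eta). \tag{18}$$

By Cauchy's inequalities, the $j$th term is at most $B|\ell|^{n-j}(nv/r_0)^j$ in absolute value. Also, there is a $c_0>0$ with $g(\ell-v\eta)\ge g(\ell-vb)\ge c_0$ for all large $\ell$. Hence, for a large enough $C_1$,

$$S_n(\ell)\ge\tfrac12c_0\ell^n\ \text{ for }\ell\ge C_1n,\qquad |S_n(\ell)|\le B(|\ell|+nv/r_0)^n\ \text{ for all }\ell. \tag{19}$$

For $\ell<C_1n$ we have $e^{\eta\ell}\le e^{(b-\eta_1)C_1n}e^{\eta_1\ell}$. Choose $\epsilon>0$ with $\eta_1\pm\epsilon\in J$. The inequality $x^n\le n!\,\epsilon^{-n}e^{\epsilon x}$, valid for $x\ge0$, then gives

$$\int_{\ell<C_1n}(|\ell|+nv/r_0)^ne^{\eta\ell}\mu(d\ell)\le(C_2n)^n .$$

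By (18) and (19), the integral of $\ell^ne^{\eta\ell}$ over $\ell\ge C_1n$ is at most $2B/c_0$ times this bound. Thus

$$\int_{\ell\ge0}\ell^ne^{\eta\ell}\mu(d\ell)\le(C_3n)^n\le(eC_3)^nn! .$$

Summing the exponential series shows that $M\{\eta+1/(2eC_3)\}<\infty$. For $\eta$ close to $b$, this contradicts the definition of $b$.

Applying the same argument to the reflection of $\mu$ and the function $-g(-x)$ shows that $\inf J=-\infty$. ∎

## Appendix 2: Proof of (F2)

Convolve $f$ with an approximate identity of Schwartz functions whose Fourier transforms have compact support. This reduces the claim to the case in which $\hat f$ has compact support, and hence some finite order $d$.

The function $(e^{i\omega\cdot p}-1)^{d+1}$ and its derivatives up to order $d$ vanish on that support. Its product with $\hat f$ is therefore zero (Hörmander, 1990, Theorem 2.3.3). So, for every $z$, the sequence $j\mapsto f(z+jp)$ has zero $(d+1)$st difference. It is a bounded polynomial in $j$, and hence constant. ∎
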